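\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Alg}{\ensuremath{\mathtt{Alg}}}
\newcommand{\Opt}{\ensuremath{\mathtt{Opt}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{A Short Proof of the Additive Constant Theorem\\
for the $k$-server Work Function Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emek, Fraigniaud, Korman and Ros\'en proved that $c$-competitiveness of the
$k$-server Work Function Algorithm implies its strict $(2c)$-competitiveness.
We give a short, self-contained proof in their setting: the servers start on
distinct nodes, and the algorithm is any \emph{robust} one, such as the Work
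Function Algorithm with a fixed tie-breaking rule.
A few more lines lower the ratio to $2c-1$.
\end{abstract}

\section{Introduction}

The guarantee of a \emph{$c$-competitive} deterministic online algorithm \Alg{}
has the form $\Alg(\rho) \le c \cdot \Opt(\rho) + \beta$.
Here $\Alg(\rho)$ is its cost on the request sequence $\rho$, $\Opt(\rho)$ is
the optimal offline cost, and one constant $\beta$ must work for all $\rho$.
The algorithm is \emph{strictly $c$-competitive} if $\beta$ can be dropped.

For the $k$-server problem, Manasse, McGeoch and Sleator \cite{MMS90} proved
that $c \ge k$ on every metric space with more than $k$ nodes.
The Work Function Algorithm \cite{CL91} was shown to be $(2k-1)$-competitive by
Koutsoupias and Papadimitriou \cite{KP95}, and $k$-competitive in a recent
preprint of Coester, Koutsoupias and Zbysi\'nski \cite{CKZ26}.
Both bounds carry an additive constant.
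Emek, Fraigniaud, Korman and Ros\'en \cite{EFKR10} showed that the constant can
always be traded for a factor of $2$ in the ratio, for this algorithm and for
a wider class that they call robust.
Theirs is the only direct proof that we know of.
The case of the Work Function Algorithm can now also be deduced from
\cite{CKZ26}, as we explain at the end, but that route takes the whole proof of
the $k$-server conjecture and does not cover other robust algorithms.

In this paper we give a simpler proof of the theorem of \cite{EFKR10}, for all
robust algorithms.
We keep their central idea: requesting the initial server positions many times
resets both the algorithm and the work function.
(Reset sequences also serve in \cite{OAI26} to construct a strictly competitive
randomized algorithm.)
We replace two parts of their argument.
The first is its main technical step, the reset of the work function
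\cite[Lemma~3.3]{EFKR10}.
That step follows an offline execution heading for an arbitrary configuration
$X$, singles out a busy server, and counts the moves of this server that cannot
be charged to its trip to $X$.
We eliminate $X$ with one triangle inequality, after which the easy pigeonhole
argument that they use for the online algorithm handles the work function too.
The second is the analysis of a $q$-fold repetition of the input as $q$ grows.
We instead take the \emph{least} valid additive constant, and it cancels.

As a by-product, robust $c$-competitive algorithms are strictly
$(2c-1)$-competitive.
This bound is attained, with $c=k$, on a star.

\section{Preliminaries}

We use the model of \cite{EFKR10}.
Fix a metric space $(V,\delta)$, which may be infinite and unbounded.
A \emph{configuration} is a set of $k$ nodes, and $D(X,Y)$ is the least weight
of a perfect matching between configurations $X$ and $Y$.
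By the triangle inequality for $\delta$, the function $D$ is a metric, and
$D(X, X-x+r) = \delta(x,r)$ for $x \in X$ and $r \notin X$.

Fix also an arbitrary initial configuration $A_0$, shared by the online and
offline algorithms. Additive constants may depend on $A_0$.
An \emph{execution} $\eta$ on $\tau = r_1 \cdots r_n$ is a sequence of
configurations $A_0 = X_0, X_1, \dots, X_n$ with $r_t \in X_t$.
It \emph{ends} in $X_n$, and $\cost(\eta) = \sum_t D(X_{t-1},X_t)$.
It is \emph{lazy} if $X_t \subseteq X_{t-1} \cup \{r_t\}$ for all $t$, so that it
stays put on a covered request and otherwise moves one server to the request.

The \emph{work function} $w_\tau(X)$ is the infimum of $\cost(\eta) + D(X_n,X)$
over all executions $\eta$ on $\tau$, and $\Opt(\tau) = \inf_X w_\tau(X)$.
Writing $\omega$ for the empty sequence, we have by definition
\begin{equation}\label{eq:recurrence}
w_\omega(X) = D(A_0,X), \qquad
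w_{\tau r}(X) = \inf_{Z \ni r} \{ w_\tau(Z) + D(Z,X) \} .
\end{equation}
We recall the standard fact that lazy executions suffice \cite{MMS90}, with its
usual proof (see, e.g., \cite[Lemma~2.3]{CLWX26}).

\begin{fact}\label{fact:lazy}
Each value $w_\tau(X)$, and also $\Opt(\tau)$, is attained by a lazy execution.
\end{fact}
\begin{proof}
Follow an execution $X_0,\dots,X_n$ by a lazy one $Y_0,\dots,Y_n$: if
$r_t \notin Y_{t-1}$, move the server that a minimum matching of $Y_{t-1}$ with
$X_t$ assigns to $r_t$. Then
\[
D(Y_{t-1},Y_t) + D(Y_t,X_t) \le D(Y_{t-1},X_t)
\le D(Y_{t-1},X_{t-1}) + D(X_{t-1},X_t) .
\]
Summing over $t$ shows that the lazy execution, followed by a move to $X_n$,
costs no more than the original one.
There are only finitely many lazy executions on $\tau$, so the infima are
attained.
\end{proof}

The \emph{Work Function Algorithm} is the lazy algorithm that, when in
configuration $C$ after $\tau$, serves a request $r \notin C$ from a node
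$x \in C$ minimizing $w_{\tau r}(C-x+r) + \delta(x,r)$.
Ties are broken by a fixed rule, for instance by an order on $V$.
Competitive ratios are taken to satisfy $c \ge 1$.
(A smaller ratio is possible only if $|V|=k$, when all costs vanish.)

\section{Strictly competitive analysis}

Our goal is the following result of \cite{EFKR10}.

\begin{theorem}\label{thm:main}
Let \Alg{} be the Work Function Algorithm, or any other robust algorithm.
On every metric space on which \Alg{} is $c$-competitive, it is strictly
$(2c)$-competitive.
\end{theorem}

Here a deterministic online algorithm is \emph{robust} if it is lazy and its
response to a request $r$ after $\tau$ depends only on $r$, on its current
configuration, and on the function $w_\tau$ up to an additive constant.
The Work Function Algorithm is robust by (\ref{eq:recurrence}), and its
tie-breaking rule may be any function of these three data.

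From now on \Alg{} is robust and $c$-competitive, and $\beta$ is its least
additive constant for $A_0$:
\[
\beta = \sup_\tau \, \{ \Alg(\tau) - c \cdot \Opt(\tau) \},
\qquad 0 \le \beta < \infty .
\]

\begin{observation}\label{obs:anchor}
For every request sequence $\rho$, configuration $B$ and budget $M \ge 0$, there
is a sequence $\sigma$ of requests in $B$ such that every lazy execution on
$\rho\sigma$ of cost at most $M$ ends in $B$.
\end{observation}
\begin{proof}
Finitely many nodes occur in $A_0$, $\rho$ or $B$, so any two of them are at
least some $\varepsilon > 0$ apart.
Let $\sigma$ consist of more than $M/\varepsilon$ passes through the nodes of $B$.
A lazy execution on $\rho\sigma$ visits only the nodes just listed, so each move
costs at least $\varepsilon$.
If its cost is at most $M$, then some pass has no move.
During that pass the execution is in $B$, and being lazy, it stays there.
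\end{proof}

Following \cite{EFKR10}, we call $\sigma$ an \emph{anchor} at $B$.
An anchor at $A_0$ with a large enough budget resets everything that \Alg{} can
see.

\begin{lemma}\label{lem:reset}
Let $\rho$ be a request sequence and let $W = w_\rho(A_0)$.
There is a sequence $\sigma$ such that \Alg{} is in $A_0$ after $\rho\sigma$, and
$w_{\rho\sigma} = W + w_\omega$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the maximum of $D(A_0,Y)$ over the finitely many configurations
$Y$ whose nodes occur in $A_0$ or $\rho$.
Let $\sigma$ be an anchor at $A_0$ with budget
$M = \max\{cW + \beta,\, W + \Delta\}$.
An execution may serve $\rho$, return to $A_0$, and wait there during $\sigma$.
Hence, for every $X$,
\begin{equation}\label{eq:upper}
w_{\rho\sigma}(X) \le W + D(A_0,X) .
\end{equation}
In particular $\Opt(\rho\sigma) \le W$. So
$\Alg(\rho\sigma) \le cW + \beta \le M$, and \Alg{} ends in $A_0$.

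Now let $\eta$ be a lazy execution attaining $w_{\rho\sigma}(X)$, and let it end
in $Y$. By (\ref{eq:upper}) and the triangle inequality,
\[
\cost(\eta) = w_{\rho\sigma}(X) - D(Y,X) \le W + D(A_0,Y) \le W + \Delta \le M .
\]
So $Y = A_0$ as well.
Thus $\eta$ serves $\rho$ and then reaches $A_0$, which costs at least $W$.
Therefore (\ref{eq:upper}) is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\rho$, take $W$ and $\sigma$ from Lemma~\ref{lem:reset}.
By (\ref{eq:recurrence}) and induction, $w_{\rho\sigma\tau} = W + w_\tau$ for
every sequence $\tau$. Hence $\Opt(\rho\sigma\tau) = W + \Opt(\tau)$.
Moreover, \Alg{} is robust and is in $A_0$ after $\rho\sigma$, so it then serves
$\tau$ exactly as it would from the start. Consequently
\[
\beta \ge \Alg(\rho\sigma\tau) - c \cdot \Opt(\rho\sigma\tau)
= \bigl( \Alg(\rho\sigma) - cW \bigr)
+ \bigl( \Alg(\tau) - c \cdot \Opt(\tau) \bigr) .
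\]
The supremum of the last bracket over $\tau$ is $\beta$, which cancels and leaves
\begin{equation}\label{eq:closed}
\Alg(\rho\sigma) \le cW .
\end{equation}
Finally, $W \le 2\,\Opt(\rho)$, because an optimal execution can return to $A_0$
by reversing its moves.
So $\Alg(\rho) \le \Alg(\rho\sigma) \le 2c \cdot \Opt(\rho)$.
\end{proof}

The last step discards what \Alg{} pays for its own return to $A_0$.
Counting this cost gives a better ratio.

\begin{corollary}\label{cor:sharp}
A robust $c$-competitive algorithm is strictly $(2c-1)$-competitive.
\end{corollary}
\begin{proof}
Let an optimal execution on $\rho$ end in $B$, and put
$d = D(B,A_0) \le \Opt(\rho)$.
Extend $\rho$ to $\rho'$ by an anchor at $B$ with budget
$c \cdot \Opt(\rho) + \beta$.
The optimal execution serves the new requests for free, so
$\Opt(\rho') = \Opt(\rho)$ and $w_{\rho'}(A_0) \le \Opt(\rho) + d$.
Thus \Alg{} stays within the budget and is in $B$ after $\rho'$.
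Take $\sigma$ from Lemma~\ref{lem:reset} applied to $\rho'$.
During $\sigma$ the algorithm travels from $B$ to $A_0$, so (\ref{eq:closed}) gives
\[
\Alg(\rho) + d \le \Alg(\rho'\sigma) \le c \, (\Opt(\rho) + d) .
\]
Hence $\Alg(\rho) \le c \cdot \Opt(\rho) + (c-1)d \le (2c-1)\,\Opt(\rho)$.
\end{proof}

For the Work Function Algorithm, the ratio $2k-1$ of \cite{KP95} thus yields the
strict ratio $4k-3$, in place of the $4k-2$ of \cite{EFKR10}.
The ratio $k$, established for all metric spaces in \cite[Theorem~1.2]{CKZ26},
yields the following.

\begin{corollary}\label{cor:wfa}
On every metric space, the strict competitive ratio of the Work Function
Algorithm is at most $2k-1$.
\end{corollary}

This last bound is already implicit in \cite{CKZ26}.
Theorem~5.3 there bounds the cost of the algorithm by
$k \cdot \Opt(\rho) + \cl(A_0) - \cl(B)$, where $B$ minimizes $w_\rho$ and
$\cl$ is the sum of the pairwise distances in a configuration.
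As noted in \cite[Section~2.1]{CLWX26}, $\cl$ is $(k-1)$-Lipschitz with respect
to $D$, so $\cl(A_0) - \cl(B) \le (k-1)\,\Opt(\rho)$.
Together with the lower bound $c \ge k$, this is the indirect route mentioned in
the introduction.

\paragraph{Tightness.}
The ratio $2k-1$ cannot be lowered, and hence neither can $2c-1$ when $c=k$.
We adapt the star adversary known from online metric matching
\cite{KP93,KMV94}.
Take a star with $k$ edges of length $1$, and let $A_0$ be its leaves.
Against any deterministic algorithm, always request the one vacant node.
Stop as soon as every leaf has been vacant, or after $2k-1$ requests, whichever
comes first.
The algorithm pays the length of the walk of the vacant node.
In the first case this is at least $1 + 2(k-1)$, and in the second it is at
least $1$ per request, so in both it is at least $2k-1$.
In both cases some leaf is never requested, and moving its server to the center
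serves the whole sequence at cost $1$.

\end{document}
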